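\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,geometry}

\title{A Smaller Exponent for Total Weighted Completion Time on Parallel Machines
when $p_{\max}$ and $w_{\max}$ Are Comparable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
We consider $Pm||\sum w_jC_j$, the problem of scheduling $n$ jobs on a fixed number $m\ge2$ of identical machines so as to minimize their total weighted completion time. Let $p_{\max}$ and $w_{\max}$ be the largest processing time and weight, and let $U$ be the smaller of the two. The problem is known to be solvable in $O(U^{2(m-1)}n)$ time. We give a deterministic algorithm that runs in $\widetilde O((UQ)^{m-1}n)$ time, where $Q=\min\{U,(p_{\max}w_{\max})^{1/3}\}$. This is polynomially faster whenever both maxima are at most $U^{2-\delta}$ for a constant $\delta>0$. When they have the same order, the exponent of $U$ drops from $2(m-1)$ to $\frac53(m-1)$. We also obtain the bound $O(n)+\widetilde O(p_{\max}w_{\max}U(UQ)^{m-1})$. For all values of the parameters, this improves on the $\widetilde O(P^{m-1}+w_{\max}^{m+1}p_{\max}^{4m+1})$ bound of Hermelin, Koana and Shabtay, where $P$ is the total processing time.
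\end{abstract}

\section{Introduction}

A job that stays in a production system ties up space and capital. If job $j$ costs $w_j$ per unit of time until it is completed at time $C_j$, then the total cost is $\sum w_jC_j$. This is one of the oldest objectives in scheduling. On a single machine it is minimized by Smith's rule~\cite{Smith}, which processes the jobs in non-increasing order of weight per unit of processing time.

In the $Pm||\sum w_jC_j$ problem there are $m$ identical machines, where $m\ge2$ is a constant, and a set $J$ of $n$ jobs. Job $j$ has a positive integer processing time $p_j$ and a positive integer weight $w_j$. A schedule assigns every job to a machine and orders the jobs of each machine. The completion time $C_j$ is the total processing time of $j$ and the jobs that precede it on its machine. We write $P=\sum_jp_j$, $p_{\max}=\max_jp_j$, $w_{\max}=\max_jw_j$ and $U=\min\{p_{\max},w_{\max}\}$.

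The problem is NP-hard for $m=2$~\cite{BCS}. Lawler and Moore~\cite{LM} solved it in $O(P^{m-1}n)$ time by a dynamic program that takes the jobs in Smith's order and stores the cheapest partial schedule for each vector of machine loads. Hermelin, Koana and Shabtay~\cite{HKS} bounded how far the loads of an optimal schedule can deviate from their average, and obtained the running time\footnote{$\widetilde O(\cdot)$ hides factors polylogarithmic in $n$, $p_{\max}$ and $w_{\max}$, with exponents that may depend on $m$.}
\begin{equation}\label{eq:hks}
\widetilde O\big(P^{m-1}+w_{\max}^{m+1}\,p_{\max}^{4m+1}\big).
\end{equation}
Bringmann, Hermelin, Koana and Shabtay~\cite{BHKS} then showed that deviations of $O(p_{\max}^2)$ suffice, which led to an $O(U^{2(m-1)}n)$ time algorithm. Both speedups restrict the loads to a box, and keep a state for every vector in the box. We show that many of these states can be discarded by comparing partial schedules that have \emph{different} load vectors.

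\subsection{Our results}

Let $Q=\min\{U,(p_{\max}w_{\max})^{1/3}\}$. Our main result is the following.

\begin{theorem}\label{thm:main}
For every fixed $m\ge2$, $Pm||\sum w_jC_j$ can be solved deterministically in $\widetilde O((UQ)^{m-1}\cdot n)$ time.
\end{theorem}

If $p_{\max}$ and $w_{\max}$ are both $O(U)$, the running time is $\widetilde O(U^{5(m-1)/3}n)$. More generally, if both are at most $U^{2-\delta}$, we save a factor of $U^{\delta(m-1)/3}$ over~\cite{BHKS}, up to logarithms. If one of them is at least $U^2$, then $Q=U$ and Theorem~\ref{thm:main} gives nothing beyond~\cite{BHKS}.

The algorithm rests on a structure theorem. The \emph{efficiency} of job $j$ is $e_j=w_j/p_j$, and a \emph{WSPT schedule} is one in which every machine follows Smith's rule. Let $e_{(1)}>\dots>e_{(k)}$ be the distinct efficiencies, and let $L_{i,\ell}$ be the load that the jobs of efficiency at least $e_{(i)}$ put on machine $\ell$. For real $e$, let $\mu(e)=\frac1m\sum_{j:e_j\ge e}p_j$. Set $\varepsilon=\lceil(p_{\max}w_{\max})^{1/3}\rceil/p_{\max}^2$, and call the numbers $b_h=\mu(h\varepsilon)$, $h\in\mathbb Z$, \emph{breakpoints}. The \emph{depth} of a number or an interval is its distance from the set of breakpoints. The theorem says that a machine whose load stays away from the breakpoints receives almost as much work as any other machine.

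\begin{theorem}\label{thm:structure}
Let $m$ be fixed and $p_{\max}\le w_{\max}\le p_{\max}^2$. There is an $R=\widetilde O(UQ)$ such that the following holds in every optimal WSPT schedule. If $i<i'$ and $[L_{i,\ell},L_{i',\ell}]$ has depth greater than $R$, then every machine $\ell'$ satisfies
$$L_{i',\ell'}-L_{i,\ell'}\le L_{i',\ell}-L_{i,\ell}+R.$$
\end{theorem}

Hence the load difference of two such machines is nearly constant, even if it is large, and we can predict the cost of moving work between them. Suppose now that the load vectors of two partial schedules are close and differ by a nonzero vector of a suitable lattice, and that the first extends to an optimal schedule. We modify the second partial schedule and the remainder of the optimal schedule so that they meet at an intermediate load vector. By strict convexity, the result would be better than optimal unless the first partial schedule has the smaller value of an explicit score. So one state per residue class is enough.

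Our secondary result makes the dependence on $n$ additive.

\begin{theorem}\label{thm:additive}
For every fixed $m\ge2$, $Pm||\sum w_jC_j$ can be solved deterministically in $O(n)+\widetilde O(p_{\max}w_{\max}U\cdot(UQ)^{m-1})$ time.
\end{theorem}

This is always $O(n)+\widetilde O(w_{\max}p_{\max}^{2m})$. It therefore improves both terms of~\eqref{eq:hks}, and also the $\widetilde O(P+w_{\max}^2p_{\max}^5)$ bound of~\cite{HKS} for two machines. For $p_{\max}=w_{\max}=U$, the term $U^{5m+2}$ of~\eqref{eq:hks} becomes $U^{(5m+4)/3}$.

\subsection{Related work}

The closest earlier papers are~\cite{HKS,BHKS}. From~\cite{HKS} we take the description of the objective by squared deviations, and the comparison with list scheduling. The swapping argument of~\cite{BHKS}, which extends one of Klein, Polak and Rohwedder~\cite{KPR}, exchanges job sets of equal processing time. Our exchanges preserve the total weight as well. Bringmann, D\"urr and W\k{e}grzycki~\cite{BDW} showed that, under SETH, the problem has no $2^{o(n)}P^{m-1-\delta}$ time algorithm for any $\delta>0$. Parameterized algorithms were given by Knop and Kouteck\'y~\cite{KK}, and exponential time algorithms by Dhar et al.~\cite{DDGGW}.

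Several of our tools have earlier sources. Eisenbrand and Weismantel~\cite{EW} combined the Steinitz lemma with the pigeonhole principle to find zero-sum subsets. The use of sunflowers to find disjoint sets with equal sums is due to Erd\H{o}s and S\'ark\"ozy~\cite{ES92}, and a multidimensional version appears in~\cite{CHMZ}. Merging equal items in pairs is standard for \textsc{Subset Sum}; see, e.g.,~\cite{KX}. Using a congruence to produce a solution between two others is in the spirit of Doignon's parity argument~\cite{Doignon}.

\section{Preliminaries}

We mostly follow the notation of~\cite{HKS}. The \emph{load} of a job set $S$ is $P(S)=\sum_{j\in S}p_j$, and its \emph{vector} is $v(S)=\sum_{j\in S}(p_j,w_j)$. \emph{Class} $i$ is the set $J_i$ of jobs of efficiency $e_{(i)}$. We put $e_{(k+1)}=0$, $\gamma_i=e_{(i)}-e_{(i+1)}$ and $\mu_i=\mu(e_{(i)})$. The \emph{load vectors} of a schedule are $L_i=(L_{i,1},\dots,L_{i,m})$, and its \emph{deviations} are $\Delta_{i,\ell}=\mu_i-L_{i,\ell}$. We set $L_0=0$ and $\mu_0=0$. The unit vectors of $\mathbb R^m$ are $u_1,\dots,u_m$, and $\|\cdot\|$ is the Euclidean norm.

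\begin{lemma}[\cite{Smith,GW}]\label{lem:gw}
Some optimal schedule is a WSPT schedule. The total weighted completion time of a WSPT schedule $\sigma$ is $\frac12F(\sigma)+\frac12\sum_jp_jw_j$, where $F(\sigma)=\sum_{i=1}^k\gamma_i\|L_i\|^2$.
\end{lemma}

From now on all schedules are WSPT schedules, and $F$ is called their \emph{cost}. As noted in~\cite{HKS}, $F$ differs from $g(\sigma)=\sum_i\gamma_i\sum_\ell\Delta_{i,\ell}^2$ by the constant $m\sum_i\gamma_i\mu_i^2$. We also use the following results.

\begin{lemma}[\cite{BHKS}]\label{lem:bhks}
$Pm||\sum w_jC_j$ can be solved in $O(U^{2m-2}n)$ time after sorting the jobs. Moreover, if the jobs are listed by non-increasing efficiency, then in some optimal schedule the loads that any prefix of the list puts on any two machines differ by at most $4p_{\max}^2$.
\end{lemma}

\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item[(a)] \emph{(Steinitz lemma~\cite{GS}.)} For any norm on $\mathbb R^2$, vectors of norm at most $1$ that sum to zero can be ordered so that every partial sum has norm at most $2$.
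\item[(b)] \emph{(Sunflower lemma~\cite{ER}.)} A family of more than $s!\,r^s$ sets of size $s$ contains $r$ sets whose pairwise intersections all coincide.
\item[(c)] \emph{(Erd\H{o}s and S\'ark\"ozy~\cite{ES90}; see also~\cite[Section~3.2]{Jin}.)} There is a constant $c_0$ such that any two subsets of $\{1,\dots,p\}$, each of size at least $c_0\sqrt{p\log 2p}$, have nonempty subsets with equal sums.
\end{enumerate}
\end{lemma}

Write $p=p_{\max}$ and $w=w_{\max}$. Interchanging $p_j$ and $w_j$ for all jobs and reversing the order on every machine preserves the objective. This duality is due to Hall and Chudak; see~\cite{GW,BHKS}. So we assume $p\le w$. If $w>p^2$, Theorem~\ref{thm:main} follows from Lemma~\ref{lem:bhks}. In Sections~\ref{sec:structure}--\ref{sec:dp} we therefore assume $p\le w\le p^2$, and set
$$q=\lceil(pw)^{1/3}\rceil,\qquad \kappa=\lceil c\log_2(2np)\rceil,\qquad N=\kappa^3q,\qquad R_a=\kappa^apq\quad(1\le a\le13).$$
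Thus $\sqrt p\le q\le p$, $\varepsilon=q/p^2$ and $Np=R_3$. Here $c$ is a sufficiently large constant that depends on $m$. In estimates of loads and costs, the constants in $O(\cdot)$ depend on $m$ but not on $c$. In particular, a quantity that is $O(R_a)$ is smaller than $R_{a+1}$.

A \emph{window} is a closed interval of length $3\varepsilon$ that contains at least two of $e_{(1)},\dots,e_{(k)}$. A set of jobs is \emph{narrow} if its efficiencies lie in one window.

\section{Structure of Optimal WSPT Schedules}\label{sec:structure}

In this section we prove Theorem~\ref{thm:structure} with $R=R_4$. We first show that the jobs around a load of large depth form a narrow set. We then show that narrow sets admit small exchanges.

\subsection{Locating the loads}

For real $e$, let $L_\ell(e)$ be the load that the jobs of efficiency at least $e$ put on machine $\ell$.

\begin{lemma}\label{lem:dev}
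Every optimal schedule has the following properties.
\begin{enumerate}
\item[(a)] $|\Delta_{i,\ell}|\le R_1\sqrt q$ for all $i$ and $\ell$. If $\gamma_i\ge\varepsilon$, and in particular if $i=k$, then $|\Delta_{i,\ell}|\le R_1$.
\item[(b)] $\mu(e+\varepsilon)-R_1\le L_\ell(e)\le\mu(e-\varepsilon)+R_1$ for all real $e$ and all $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $g=\int_0^\infty\sum_\ell(L_\ell(e)-\mu(e))^2\,de$. Consider list scheduling in Smith's order, which gives each job to a least loaded machine. It keeps the difference of any two loads at most the largest processing time scheduled so far. A job of efficiency at least $e>0$ has processing time at most $\min\{p,w/e\}$. Hence an optimal schedule satisfies
\begin{equation}\label{eq:g}
g\le m\int_0^\infty\min\{p,w/e\}^2\,de=2mpw<\varepsilon R_1^2.
\end{equation}
Efficiencies are fractions with denominators at most $p$. So $\gamma_i\ge1/p^2=\varepsilon/q$ for all $i$, and $\gamma_k\ge1/p\ge\varepsilon$. This gives~(a).

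Every closed interval of length $\varepsilon$ contains a point $e'$ with $|L_\ell(e')-\mu(e')|\le R_1$. For an interval inside $(0,\infty)$ this follows from~\eqref{eq:g}. Any other interval contains a point $e'\le0$, and there we use (a) with $i=k$. Apply this to $[e,e+\varepsilon]$ and $[e-\varepsilon,e]$. Since $L_\ell$ and $\mu$ are non-increasing, (b) follows. \qed
\end{proof}

\begin{lemma}\label{lem:narrow}
Let $i\le i'$, and let $[L_{i,\ell},L_{i',\ell}]$ have depth $r>R_1$ in an optimal schedule. Then there are $t_0<i$ and $t_1>i'$ such that $J_{t_0+1}\cup\dots\cup J_{t_1}$ is narrow, and both $L_{i,\ell}-L_{t_0,\ell}$ and $L_{t_1,\ell}-L_{i',\ell}$ are at least $r-R_1$.
\end{lemma}

\begin{proof}
Both $0$ and $\mu_k$ are breakpoints, and all loads lie in $[0,\mu_k+R_1]$. So the interval is contained in $[b_{h+1}+r,\,b_h-r]$ for some $h$. Let $t_0$ and $t_1$ be the numbers of classes of efficiency at least $(h+2)\varepsilon$ and at least $(h-1)\varepsilon$, respectively. Lemma~\ref{lem:dev}(b) gives $L_{t_0,\ell}\le b_{h+1}+R_1$ and $L_{t_1,\ell}\ge b_h-R_1$. This proves the two inequalities, which imply $t_0<i$ and $t_1>i'$. The interval $[(h-1)\varepsilon,(h+2)\varepsilon]$ then contains $e_{(i)}$ and $e_{(i'+1)}$, so it is a window. \qed
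\end{proof}

\subsection{Exchanges that preserve load and weight}

Fix a window with midpoint $\bar e$. Call $(x,y)\in\mathbb Z^2$ \emph{short} if $1\le x\le\kappa p$ and its slope $y/x$ lies in the window. All short vectors lie in the parallelogram
$$\Pi=\{(x,y):|x|\le\kappa p,\ |y-\bar ex|\le\tfrac32\varepsilon\kappa p\},$$
whose area is $6\kappa^2q$. By the definition of a window, $\Pi$ contains two linearly independent integer vectors. Pick's theorem, applied to the convex hull of the integer points of $4\Pi$, gives
\begin{equation}\label{eq:pick}
|4\Pi\cap\mathbb Z^2|\le2\cdot96\kappa^2q+2<N-2.
\end{equation}

\begin{lemma}\label{lem:exchange}
Let $\mathcal A,\mathcal B,\mathcal C$ be multisets of $N$ short vectors each. Suppose that every slope in $\mathcal B$ is at most every slope in $\mathcal A$ and at least every slope in $\mathcal C$. Then there are submultisets $\mathcal A',\mathcal B',\mathcal C'$ with $\sum\mathcal A'+\sum\mathcal C'=\sum\mathcal B'\ne0$.
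\end{lemma}

\begin{proof}
Let $v_1,\dots,v_{3N}$ be the vectors of $\mathcal A$, $-\mathcal B$ and $\mathcal C$. By the assumption on slopes, $\sum\mathcal B$ is a nonnegative combination of $\sum\mathcal A$ and $\sum\mathcal C$. Scale this relation so that its largest coefficient is $1$. This gives a point of the polytope $\{z\in[0,1]^{3N}:\sum_jz_jv_j=0\}$ with $\sum_jz_j\ge N$. A vertex $z$ that maximizes $\sum_jz_j$ has at most two fractional coordinates, so at least $N-2$ of its coordinates equal $1$.

Order the nonzero vectors $z_jv_j$ by the Steinitz lemma, using the norm with unit ball $\Pi$, and then delete the fractional ones. All partial sums of the remaining sequence are integer points of $4\Pi$. By~\eqref{eq:pick} two of them coincide, so a nonempty subsequence sums to zero. It contains a vector of $-\mathcal B$, because short vectors have positive first coordinates. \qed
\end{proof}

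We apply this lemma to jobs by identifying job $j$ with $(p_j,w_j)$.

\subsection{Proof of Theorem~\ref{thm:structure}}

Put $D_t=L_{t,\ell}-L_{t,\ell'}$, and suppose for a contradiction that $D_i-D_{i'}>R_4$. Let
$$M=\tfrac12(D_i+D_{i'}),\qquad H=\tfrac12(D_i-D_{i'})-R_3>2R_3,\qquad S=\sum_{t=i}^{i'}\gamma_t(D_t-M).$$
Let $\mathcal A$ be the last $N$ jobs of machine $\ell$ in classes up to $i$, and let $\mathcal C$ be its first $N$ jobs in classes after $i'$. Machine $\ell'$ has load more than $R_4$ in classes $i+1,\dots,i'$. Let $\mathcal B$ be the first $N$ of these jobs if $S\le0$, and the last $N$ otherwise. By Lemma~\ref{lem:narrow}, the sets $\mathcal A$ and $\mathcal C$ exist, and $\mathcal A\cup\mathcal B\cup\mathcal C$ is narrow.

Take the subsets given by Lemma~\ref{lem:exchange}, and swap $\mathcal A'\cup\mathcal C'$ with $\mathcal B'$. Let $E_t$ be the net load moved from $\ell$ to $\ell'$ in classes up to $t$. Then $|E_t|\le R_3$, and $E$ is not identically zero since $E_i-E_{i'}=P(\mathcal B')$. A moved job $j$ contributes $\pm p_je_j=\pm w_j$ to $\sum_t\gamma_tE_t$, so this sum is zero. The swap therefore decreases the cost by
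\begin{equation}\label{eq:gain}
2\sum_t\gamma_tE_t(D_t-E_t)=2\sum_t\gamma_tE_t(D_t-M)-2\sum_t\gamma_tE_t^2.
\end{equation}

Let $\xi=P(\mathcal C')$ if $S\le0$ and $\xi=-P(\mathcal A')$ otherwise, so that $\xi S\le0$. Define $E'_t=E_t+\xi$ for $i\le t\le i'$, and $E'_t=E_t$ for all other $t$. We claim that $E'_t(D_t-M)\ge H|E'_t|$ for all $t$. Suppose that $E'_t\ne0$.
\begin{itemize}
\item If $t<i$, then $E'_t>0$ and some job of $\mathcal A$ is in a class up to $t$. Hence $D_t\ge D_i-R_3=M+H$.
\item If $t>i'$, then $E'_t<0$ and some job of $\mathcal C$ is in a class after $t$. Hence $D_t\le D_{i'}+R_3=M-H$.
\item If $i\le t\le i'$ and $S\le0$, then $E'_t$ is the load of $\mathcal B'$ in classes after $t$. So all jobs of $\ell'$ in classes $i+1,\dots,t$ belong to $\mathcal B$, and $D_t\ge D_i-R_3$.
\item If $i\le t\le i'$ and $S>0$, then $-E'_t$ is the load of $\mathcal B'$ in classes up to $t$. So all jobs of $\ell'$ in classes $t+1,\dots,i'$ belong to $\mathcal B$, and $D_t\le D_{i'}+R_3$.
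\end{itemize}
This proves the claim. Next, $\sum_t\gamma_tE'_t=\xi\sum_{t=i}^{i'}\gamma_t$, so the triangle inequality gives $\sum_t\gamma_t|E_t|\le2\sum_t\gamma_t|E'_t|$. Using $\xi S\le0$, we obtain
$$\sum_t\gamma_tE_t(D_t-M)\ge\sum_t\gamma_tE'_t(D_t-M)\ge\frac H2\sum_t\gamma_t|E_t|>\sum_t\gamma_tE_t^2.$$
Thus~\eqref{eq:gain} is positive, which contradicts optimality. \qed

\section{Moving Load Between Machines}

To compare two partial schedules, we must move load by amounts that are known without knowing the schedules. In this section we find such amounts and bound the cost of moving them.

\subsection{Kits}

Lay out the jobs in Smith's order along the \emph{axis} $[0,P]$, with job $j$ occupying an interval of length $p_j$. \emph{Cut} $t$ is the point $m\mu_t$ at which class $t$ ends. A class \emph{meets} an interval of the axis if their overlap has positive length. Split the jobs greedily into consecutive \emph{blocks} of load in $[R_8,R_8+p)$, leaving a remainder of load less than $R_8$ at the end.

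A \emph{kit} is a family of $\kappa N$ disjoint nonempty job sets, called \emph{bundles}, that have at most $\kappa$ jobs each and all have the same vector $G$. We write $P(G)\le\kappa p$ for the load of one bundle. The total load of a kit is at most $R_5$.

\begin{lemma}\label{lem:kit}
Every narrow block contains a kit. Kits for all narrow blocks can be found in $\widetilde O(nq^2)$ time.
\end{lemma}

\begin{proof}
Take $\kappa^8q$ jobs of the block, and let $r=\kappa^2N$. These jobs have at least $(\kappa^7q)^\kappa=\kappa^{2\kappa}r^\kappa$ subsets of size $\kappa$. The vectors of these subsets are short, so by~\eqref{eq:pick} they take fewer than $N<\kappa^\kappa$ values. Hence more than $\kappa!\,r^\kappa$ of the subsets have the same vector. Apply the sunflower lemma and remove the common intersection. This leaves $r$ disjoint sets with a common size $s\ge1$ and a common vector $G$. The union of any maximal family of disjoint $s$-sets with vector $G$ intersects each of these $r$ sets. So such a family has at least $r/\kappa=\kappa N$ members.

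We build a maximal family greedily for each of the $\widetilde O(q)$ possible pairs $(s,G)$. To do so, maintain the polynomial $\prod_j(1+zx^{p_j}y^{w_j})$ modulo $z^{\kappa+1}$, where $j$ ranges over the chosen jobs that are still unused. It has $\widetilde O(q)$ terms, with coefficients of $\widetilde O(1)$ bits. Dividing by one factor takes $\widetilde O(q)$ time, and a single coefficient of the quotient is an alternating sum of at most $\kappa+1$ known coefficients. So we can test in $\widetilde O(1)$ time whether a job lies in a set of prescribed size and vector. A bundle can thus be extracted, one job at a time, in $\widetilde O(q)$ time. The total is $\widetilde O(q^3)$ per block, and there are at most $n/q$ blocks. \qed
\end{proof}

We fix one kit in each narrow block. A schedule may split the bundles among the machines. We repair this by the following \emph{gathering} procedure, which is used only in the analysis. Give each bundle, and hence each of its jobs, a destination machine. Suppose that some machine holds $N$ kit jobs with a common destination $\ell$ other than itself. Apply Lemma~\ref{lem:exchange} with these jobs as $\mathcal B$, and with $2N$ suitable non-kit jobs of machine $\ell$ as $\mathcal A$ and $\mathcal C$. Swap the resulting subsets, and repeat as long as possible.

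Each kit job moves at most once, so the total load moved is at most $2R_5$. At the end, all but at most $mN$ of the bundles with destination $\ell$ lie entirely on $\ell$. In each application we will check that $\mathcal A$ and $\mathcal C$ exist.

\subsection{Load vectors of a single class}

Let $\mathcal X_i$ be the set of load vectors of all assignments of $J_i$ to the machines. Class $i$ is \emph{isolated} if it is not narrow. A narrow class is \emph{large} if $P(J_i)\ge R_9$, and \emph{small} otherwise. A large class contains a block, and hence a kit, say with vector $G$. We fix a multiple $\pi_i\in[R_1,2R_1]$ of $P(G)$.

\begin{lemma}\label{lem:period}
Let class $i$ be large. If $X\in\mathcal X_i$ and $X_\ell-\pi_i\ge R_6$, then $X+\pi_i(u_{\ell'}-u_\ell)\in\mathcal X_i$ for every $\ell'$.
\end{lemma}

\begin{proof}
As long as machine $\ell$ has load at least $R_6$, it holds at least $(R_6-R_5)/p\ge2N$ non-kit jobs. All slopes are equal, so we can gather with destination $\ell$ for all bundles. This changes no load and leaves a whole bundle on $\ell$, which we move to $\ell'$. Do this $\pi_i/P(G)$ times. \qed
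\end{proof}

The next lemma holds for every class. We use it for isolated classes, and to recover a schedule from its load vectors.

\begin{lemma}\label{lem:order}
In $\widetilde O(|J_i|)$ time one can order $J_i$ so that every $X\in\mathcal X_i$ is realized by an assignment with the following property: a prefix of the order with load $\theta P(J_i)$ puts load within $R_3$ of $\theta X_\ell$ on each machine $\ell$.
\end{lemma}

\begin{proof}
First consider a job set in which each processing time occurs at most $m$ times, and an assignment of it with load vector $X$. We show that any order works, with error $O(R_1)$. Form a reference assignment by giving each job in turn to a machine whose load does not exceed its current share $\theta X_\ell$. No machine ever exceeds its share by more than $p$, so this assignment has error at most $mp$.

Call a job of the given assignment \emph{misplaced} if it is not on its reference machine. Suppose that machine $\ell$ holds misplaced load at least $(m+1)R_1$. Its loads in the two assignments differ by at most $mp\le R_1$. So some other machine holds load at least $R_1$ of jobs whose reference machine is $\ell$. Each of these two job sets has at least $R_1/(mp)\ge c_0\sqrt{p\log2p}$ distinct processing times. By Lemma~\ref{lem:tools}(c) we can swap nonempty subsets of equal load. This preserves $X$ and reduces the number of misplaced jobs. Eventually the misplaced load, and with it the error, is $O(R_1)$.

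For the whole class, start with one group per job. For $h=0,1,\dots$, while there are $m+1$ groups of $2^h$ jobs with the same processing time, merge two of them. Among $m+1$ identical unsplit groups, two share a machine. So by symmetry every $X\in\mathcal X_i$ can be realized without splitting a group. The final groups of size $2^h$ form \emph{level} $h$, and there are at most $\kappa$ levels.

List level $h$ in $2^h$ rounds, each containing one job from every group of the level. In an assignment that splits no group, all rounds of a level have the same load vector. Apply the first part of the proof to each round. Then every prefix of a level is within $O(R_1)$ of its proportional share of the level's load vector. Finally, merge the lists by always taking the next job from a level whose listed fraction of load is least. At any moment, if $\theta'$ is the least fraction, each level has listed at most $p$ more than a $\theta'$-fraction of its load. The total error is therefore $O(\kappa R_1)\le R_3$. \qed
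\end{proof}

\subsection{Shifting the load vector at a cut}

Fix a cut $i$ with $1\le i<k$. A \emph{left half} is an assignment of classes $1,\dots,i$, with load vectors $L_0,\dots,L_i$ and cost $\sum_{1\le t<i}\gamma_t\|L_t\|^2$. A \emph{right half} consists of a starting vector $L_i$ and an assignment of the other classes, with load vectors $L_i,\dots,L_k$ and cost $\sum_{t\ge i}\gamma_t\|L_t\|^2$. Two halves with the same $L_i$ form a schedule whose cost is the sum of theirs.

When we reassign jobs in a half, we keep $L_0$ or $L_k$, respectively, fixed. The two kinds of halves then behave alike. Moving job $j$ between machines $\ell$ and $\ell'$ adds the same vector $\pm p_j(u_\ell-u_{\ell'})$ to $L_t$ for all cuts $t$ from $j$ up to and including cut $i$. The coefficients of these cuts in the cost of the half sum to $|e_j-e_{(i)}|$. Within a half, we describe points of the axis by their distance from cut $i$.

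Let $2\le\nu\le m$. For $1\le s<\nu$ put $f_s=\sum_{\ell\le s}(u_\ell-u_{s+1})$. These vectors are pairwise orthogonal. Let $d_1,\dots,d_{\nu-1}\ge R_{12}$ satisfy $d_{s+1}\le d_s/10$. A half is \emph{regular} for these distances if the following hold for all $s<\nu$ and all $\ell,\ell'\le s+1$.
\begin{enumerate}
\item[(H1)] The half has load at least $2d_s$, and its classes that meet $[0,2d_s]$ form a narrow set.
\item[(H2)] At every cut $t$ in $[0,2d_s]$, the difference $L_{t,\ell}-L_{t,\ell'}$ is within $2R_{10}$ of $L_{i,\ell}-L_{i,\ell'}$.
\item[(H3)] For every interval $I\subseteq[0,2d_s]$, the classes that meet $I$ put load at least $|I|/m-2R_{10}$ on machine $\ell$.
\end{enumerate}
By (H1), the point at distance $d_s$ lies in a narrow block; if it lies in two blocks, take the earlier one. Let $G_s$ be the vector of its kit, and let $\Gamma_s$ be the distance between the slope of $G_s$ and $e_{(i)}$. Neither depends on the assignment. In a right half we have $\Gamma_s>0$.

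\begin{lemma}\label{lem:shift}
Consider a regular half. For each $s<\nu$, let $T_s$ be an integer multiple of $P(G_s)$ with $T_s=0$ or $R_{11}\le|T_s|\le d_s/\kappa$. Then the jobs can be reassigned so that $L_i$ changes by $\sum_sT_sf_s$ and the cost increases by at most
$$\sum_s\Gamma_s\Big(2T_s\langle L_i,f_s\rangle+T_s^2\|f_s\|^2+O(R_{10}|T_s|)\Big).$$
\end{lemma}

\begin{proof}
We ignore every $s$ with $T_s=0$. Call a job \emph{free} if it is in none of the kits for the remaining $s$. The \emph{moment} of a set $S$ of jobs of the half is $\sum_{j\in S}p_j|e_j-e_{(i)}|$. All jobs lie on one side of the cut, so the moment depends only on $v(S)$. It equals $P(S)\Gamma_s$ if $v(S)$ is a multiple of $G_s$. Sums over $t$ below range over the cuts that appear in the cost of the half.

\emph{Gathering.} For each $s$, distribute the destinations of the bundles of kit $s$ evenly over machines $1,\dots,s+1$, and gather. For $\mathcal A$ and $\mathcal C$ use free jobs from the classes that meet the two intervals of length $R_{11}$ next to the block. By (H3), each of the two sides always offers free load at least $R_{11}/m-O(R_{10})\ge2Np$ on the destination machine. So disjoint sets $\mathcal A$ and $\mathcal C$ with the required slopes exist.

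One swap changes $L_t$ by $E_t(u_\ell-u_{\ell'})$, where $|E_t|\le R_3$. The swapped sets have equal vectors. Hence $L_i$ is unchanged, $\sum_t\gamma_tE_t=0$, and $\sum_t\gamma_t|E_t|$ is at most twice the moment of $\mathcal B'$. The cuts with $E_t\ne0$ lie in the block or in the two adjacent intervals, where $L_{t,\ell}-L_{t,\ell'}$ varies by at most $3R_{11}$. So the change in cost, which is $2\sum_t\gamma_tE_t(L_{t,\ell}-L_{t,\ell'}+E_t)$, is at most $O(R_{11})$ times the moment of $\mathcal B'$. The kit has moment at most $R_5\Gamma_s$. All its swaps together thus cost $O(R_{11}R_5\Gamma_s)=O(R_{10}|T_s|\Gamma_s)$.

Now each machine $\ell\le s+1$ holds at least $mN$ whole bundles of kit $s$. Properties (H2) and (H3) still hold with $3R_{10}$ in place of $2R_{10}$.

\emph{Selecting the jobs.} For each $s$, in decreasing order, and each $\ell\le s$, we select a set $S_{s,\ell}$ with vector $(|T_s|/P(G_s))\,G_s$. It will be moved between machines $\ell$ and $s+1$, in the direction that adds $T_s(u_\ell-u_{s+1})$ to $L_i$. We select it on the machine that it has to leave, and keep all selected sets disjoint.

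While at least $N$ copies of $G_s$ are still missing, apply Lemma~\ref{lem:exchange} with $N$ copies of $G_s$ as $\mathcal B$. For $\mathcal A$ and $\mathcal C$, in the appropriate order, use unselected free jobs from the classes that meet $[d_s/2,3d_s/4]$ and $[3d_s/2,2d_s]$. Such jobs exist: each of the two intervals offers free load $d_s/(4m)-O(R_{10})$, and only $O(d_s/\kappa)$ has been selected so far. Add $\mathcal A'\cup\mathcal C'$ to $S_{s,\ell}$; this supplies between $1$ and $N$ copies of $G_s$. When fewer than $N$ copies are missing, complete $S_{s,\ell}$ with whole bundles.

\emph{The cost.} Move all selected sets. Those with index $s$ change $L_t$ by
$$E^s_t=T_s\sum_{\ell\le s}\theta^s_{t,\ell}\,(u_\ell-u_{s+1}),$$
where $\theta^s_{t,\ell}\in[0,1]$ is the fraction of the load of $S_{s,\ell}$ that lies beyond cut $t$, as seen from cut $i$. This fraction is $1$ at distances up to $d_s/2$, and $0$ at distances above $2d_s$. Computing the moment of $S_{s,\ell}$ gives $\sum_t\gamma_t\theta^s_{t,\ell}=\Gamma_s$. By (H2),
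$$\sum_t\gamma_t\langle L_t,E^s_t\rangle\le\Gamma_s\big(T_s\langle L_i,f_s\rangle+O(R_{10}|T_s|)\big).$$
Moreover, $\|E^s_t\|^2=T_s^2\big(\sum_\ell(\theta^s_{t,\ell})^2+(\sum_\ell\theta^s_{t,\ell})^2\big)\le T_s^2(s+1)\sum_\ell\theta^s_{t,\ell}$. Therefore
$$\sum_t\gamma_t\|E^s_t\|^2\le\Gamma_sT_s^2\,s(s+1)=\Gamma_sT_s^2\|f_s\|^2.$$
Finally, let $s<s'$. Since $2d_{s'}<d_s/2$, we have $E^s_t=T_sf_s$ wherever $E^{s'}_t\ne0$. Hence $\sum_t\gamma_t\langle E^s_t,E^{s'}_t\rangle=T_sT_{s'}\Gamma_{s'}\langle f_s,f_{s'}\rangle=0$. Expanding $\sum_t\gamma_t\|L_t+\sum_sE^s_t\|^2$ proves the lemma. \qed
\end{proof}

\section{Dynamic Programming Algorithm}\label{sec:dp}

We now prove Theorem~\ref{thm:main}. The algorithm has one stage per class, and each stage consists of steps. A step extends every stored state in all permitted ways, and then prunes the results.

\subsection{Labels and steps}

The states of stage $i$ are called \emph{labels}. A label contains a \emph{history} $L_0,\dots,L_{i-1}$, which is the sequence of load vectors of some assignment of the earlier classes. It also contains the cost $K=\sum_{1\le t<i}\gamma_t\|L_t\|^2$ and a tentative value $V$ for $L_i$. At the end of the stage, $V$ is appended to the history. We start with the single history $L_0=0$, and after stage $k$ we return a cheapest history.

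\paragraph{Isolated classes.} Set $V=L_{i-1}$ and take the jobs in the order of Lemma~\ref{lem:order}. The step for job $j$ adds $p_ju_\ell$ to $V$, for any $\ell$. After each step, discard the labels in which some coordinate of $V$ is more than $R_4$ away from the average of the coordinates. For each remaining $V$, keep one cheapest label.

\paragraph{Small classes.} The \emph{first step} chooses a machine $o$, records it in the label, and sets $V=L_{i-1}+P(J_i)u_o$. Then there is a \emph{job step} for each $j\in J_i$, which adds $p_j(u_\ell-u_o)$ to $V$, for any $\ell$.

\paragraph{Large classes.} Write $\pi=\pi_i$. The first step chooses a machine $o$ and an integer $\Theta\equiv P(J_i)\pmod\pi$, and sets $V_o=L_{i-1,o}+\Theta$. For each $\ell\ne o$, let $b$ be the least breakpoint that is at least $L_{i-1,\ell}-R_4$, or $\infty$ if there is none, and set
$$x_\ell=\min\{\Theta,\,b-L_{i-1,\ell}\},\qquad V_\ell=L_{i-1,\ell}+\pi\cdot\max\{0,\lfloor(x_\ell-R_7)/\pi\rfloor\}.$$
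Next there is a \emph{machine step} for each $\ell\ne o$, which adds any nonnegative multiple of $\pi$ to $V_\ell$. After the last machine step we require $\sum_\ell V_\ell=m\mu_i$. The stage ends with job steps, as for a small class.

\begin{lemma}\label{lem:sound}
Let $V$ be the result of all steps of stage $i$. If the class is large, assume that $V_o-L_{i-1,o}\ge R_6$. Then $V-L_{i-1}\in\mathcal X_i$.
\end{lemma}

\begin{proof}
The steps for the individual jobs describe an assignment of $J_i$. If the class is not large, its load vector is $V-L_{i-1}$. If the class is large, then by the requirement on $\sum_\ell V_\ell$, we get $V-L_{i-1}$ from its load vector by repeatedly moving $\pi$ from $o$ to other machines. The load of $o$ stays at least $R_6$, so Lemma~\ref{lem:period} applies. \qed
\end{proof}

\subsection{Pruning}

Call a coordinatewise non-decreasing sequence of vectors $Y_0,Y_1,\dots$ \emph{fair} if, whenever $t<t'$ and $[Y_{t,\ell},Y_{t',\ell}]$ has depth greater than $R_{10}$,
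$$Y_{t',\ell}-Y_{t,\ell}+R_{10}\ge\max\Big\{\mu_{t'}-\mu_t,\ \max_{\ell'}\,(Y_{t',\ell'}-Y_{t,\ell'})\Big\}.$$
By Theorem~\ref{thm:structure} and averaging over $\ell'$, the load vectors of an optimal schedule are fair, even with $R_4$ in place of $R_{10}$.

After every step for a small or large class, we discard the labels that fail one of the following tests.
\begin{enumerate}
\item[(T1)] $V_o-L_{i-1,o}\ge P(J_i)/m$.
\item[(T2)] Each $V_\ell$ lies in $[\mu(e_{(i)}+2\varepsilon)-R_{10},\ \mu(e_{(i)}-\varepsilon)+R_{10}]$, and is within $R_{10}\sqrt q$ of $\mu_{i-1}$ or of $\mu_i$.
\item[(T3)] The sequence $L_0,\dots,L_{i-1},V$ is fair.
\end{enumerate}
Test (T1) ensures that $V\ge L_{i-1}$. Together with Lemma~\ref{lem:sound}, it also ensures that all stored histories come from actual assignments.

We then group the remaining labels. Machine $\ell$ is \emph{deep} if $V_\ell$ has depth at least $R_{13}$. Its \emph{scale} $r_\ell$ is then the largest number $2^hR_{13}$, with $h$ an integer, that does not exceed this depth. The \emph{cell} of a label records $o$, the set of deep machines, the pair $(r_\ell,\lfloor\kappa^2V_\ell/r_\ell\rfloor)$ for each deep machine, and the exact value $V_\ell$ for every other machine.

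Consider one cell. Rename its deep machines $1,\dots,\nu$ so that $r_1\ge\dots\ge r_\nu$, and put $d_s=r_{s+1}/10^s\ge R_{12}$ for $1\le s<\nu$. Take the blocks at distance $d_s$ to the left and to the right of cut $i$. If one of them does not exist or is not narrow, discard the cell. Otherwise let $G_s^-,\Gamma_s^-$ and $G_s^+,\Gamma_s^+$ be the quantities of Lemma~\ref{lem:shift} for the left and the right side. Fix a multiple $\lambda_s^\pm\in[R_{11},2R_{11}]$ of $P(G_s^\pm)$, and let $\lambda_s=\lambda_s^-+\lambda_s^+$.

Two labels of the cell are in the same \emph{bucket} if their vectors differ by an integer combination of the vectors $\lambda_sf_s$. For $\nu\le1$ this means that the vectors are equal. The \emph{score} of a label is $K+\Phi(V)$, where
$$\Phi(V)=\sum_{1\le s<\nu}\frac{\Gamma_s^+\lambda_s^+-\Gamma_s^-\lambda_s^-}{\lambda_s\|f_s\|^2}\,\langle V,f_s\rangle^2.$$
From each bucket we keep one label of minimum score, breaking ties in favor of the smallest $L_{i-1,o}$.

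\subsection{Correctness}

We show by induction that, after each stage, some stored history belongs to an optimal schedule. Suppose that this holds before stage $i$.

First let class $i$ be isolated. Then $\gamma_i\ge\varepsilon$, and either $i=1$ or $\gamma_{i-1}\ge\varepsilon$. By Lemma~\ref{lem:dev}(a), the optimal schedule has deviations at most $R_1$ at cuts $i-1$ and $i$. By Lemma~\ref{lem:order}, some sequence of steps leads from $L_{i-1}$ to $L_i$ with all coordinates within $R_1+R_3\le R_4$ of their average. If a label on this path is replaced by one with the same $V$ and no greater cost, then the same remaining steps still lead to an optimal schedule. This settles isolated classes.

Now let the class be small or large. Put $\eta=R_9$ if it is small and $\eta=R_8$ if it is large. Call a label \emph{good} if there is an optimal schedule with the following properties. Its load vectors $L_0,\dots,L_{i-1}$ are the history of the label, and $L_{i,o}-L_{i-1,o}\ge P(J_i)/m$. Moreover, some choice of the remaining steps turns $V$ into $L_i$ in such a way that the current vector and all later ones satisfy, for every $\ell$,
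\begin{equation}\label{eq:good}
V_\ell\le L_{i,\ell}+\eta,\quad\text{and either }V_\ell\ge L_{i,\ell}-\eta\text{ or }V_\ell\text{ has depth at most }\eta.
\end{equation}
A good label has a good extension in the next step. So the next two lemmas complete the induction.

\begin{lemma}\label{lem:first}
The first step produces a good label.
\end{lemma}

\begin{proof}
Take a stored history that belongs to an optimal schedule. Let $X=L_i-L_{i-1}$, and let $o$ maximize $X_o$. For a small class, the job steps follow the optimal schedule, and~\eqref{eq:good} holds because $P(J_i)<\eta$.

For a large class, let $\tau_\ell=\max\{0,\lfloor(X_\ell-R_6)/\pi\rfloor\}$ for $\ell\ne o$. By Lemma~\ref{lem:period}, some assignment of $J_i$ puts load $X_\ell-\pi\tau_\ell\le2R_6$ on each $\ell\ne o$. The job steps will follow this assignment. Choose $\Theta=P(J_i)-\pi\sum_{\ell\ne o}\tau_\ell$. Then $X_o\le\Theta\le X_o+2mR_6$, so machine $o$ satisfies~\eqref{eq:good} throughout.

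Let $\ell\ne o$. If $[L_{i-1,\ell},L_{i,\ell}]$ has depth greater than $R_4$, then $X_\ell\ge X_o-R_4$ by Theorem~\ref{thm:structure}. Otherwise $b\le L_{i,\ell}+R_4$. In both cases $X_\ell\ge x_\ell-O(R_6)$, and so $\pi\tau_\ell\ge x_\ell-R_7$. Thus the first step gives $V_\ell\le L_{i-1,\ell}+\pi\tau_\ell$, and the machine step for $\ell$ can raise $V_\ell$ to exactly this value. From then on $V_\ell\in[L_{i,\ell}-2R_6,L_{i,\ell}]$. Before that step, $V_\ell$ is within $2R_7$ of $L_{i-1,\ell}+x_\ell$. This number is either the breakpoint $b$ or at least $L_{i,\ell}$. Hence~\eqref{eq:good} holds at all times. \qed
\end{proof}

\begin{lemma}\label{lem:prune}
If there is a good label before pruning, then there is one after pruning.
\end{lemma}

\begin{proof}
Consider a good label with vector $V$, cost $K$ and optimal schedule $\sigma$.

\emph{The label passes the tests.} Test (T1) holds because the remaining steps do not increase $V_o$. We have $L_\ell(e_{(i)}+\varepsilon)\le L_{i-1,\ell}\le V_\ell\le L_{i,\ell}+\eta$, so Lemma~\ref{lem:dev}(b) gives the first part of (T2). The second part follows from these inequalities, \eqref{eq:good} and Lemma~\ref{lem:dev}(a), since no breakpoint lies strictly between $\mu_{i-1}$ and $\mu_i$. For (T3), suppose that $[L_{t,\ell},V_\ell]$ has depth greater than $R_{10}$. Then $|V_\ell-L_{i,\ell}|\le\eta$, and $[L_{t,\ell},L_{i,\ell}]$ has depth greater than $R_4$. Theorem~\ref{thm:structure} and~\eqref{eq:good} give the fairness inequality with error at most $R_4+2\eta\le R_{10}$.

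Every deep machine satisfies $|V_\ell-L_{i,\ell}|\le\eta$. If $\nu\ge2$, apply Lemma~\ref{lem:narrow} to machine $1$ with $i'=i$. Since $r_1-\eta-R_1>2d_1$, property (H1) holds on both sides of cut $i$. In particular, the cell is not discarded.

\emph{The label that is kept.} Let the label kept in this bucket have history $L'_0,\dots,L'_{i-1}$, vector $V'$ and cost $K'$. Apply to it the remaining steps of the good label. This is permitted because $V$ and $V'$ have the same coordinate sum, and it gives the vector $L'_i=V'+L_i-V$. For a large class, (T1) and~\eqref{eq:good} give $L'_{i,o}-L'_{i-1,o}\ge R_9/m-R_8\ge R_6$. By Lemma~\ref{lem:sound}, there is a left half with load vectors $L'_0,\dots,L'_i$ and cost $K'$.

Suppose that $V'=V$. Then $K'\le K$, so this left half and the right half of $\sigma$ form an optimal schedule, and $K'=K$. The tie-breaking rule gives $L'_{i-1,o}\le L_{i-1,o}$. Hence the kept label is good. It remains to rule out $V'\ne V$.

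\emph{Both halves are regular.} We already have (H1). The load vectors of $\sigma$ are fair. So is $L'_0,\dots,L'_{i-1},V'$, and $V'$ is within $\eta$ of $L'_i$ on all deep machines. Let $\ell\le s+1$. In either half, the load of $\ell$ at cut $i$ is within $\eta$ of a point of depth at least $r_{s+1}\ge10d_s$. So all points within $4d_s$ of this load have depth greater than $R_{10}$. At a cut in $[0,2d_s]$, the load of $\ell$ is within $2d_s$ of its load at cut $i$. Fairness for two such machines $\ell$ and $\ell'$ gives (H2), with error at most $R_{10}+2\eta$.

For (H3), the classes that meet $I$ are bounded by two cuts $t$ and $t'$, the nearer of which is in $[0,2d_s]$. If these classes put load more than $2d_s$ on $\ell$, we are done. Otherwise fairness applies, and their load on $\ell$ is at least $|\mu_{t'}-\mu_t|-R_{10}-\eta\ge|I|/m-2R_{10}$.

\emph{Joining the halves.} Write $V-V'=\sum_sz_s\lambda_sf_s$, with integers $z_s$ that are not all zero. Coordinate $s+1$ of this vector is $-sz_s\lambda_s+\sum_{s'>s}z_{s'}\lambda_{s'}$. The labels share a cell, so its absolute value is at most $r_{s+1}/\kappa^2$. Downward induction on $s$ gives $|z_s|\lambda_s=O(r_{s+1}/\kappa^2)\le d_s/\kappa$. We can therefore apply Lemma~\ref{lem:shift} to the left half with $T_s=z_s\lambda_s^-$, and to the right half of $\sigma$ with $T_s=-z_s\lambda_s^+$. Since $L_i-L'_i=V-V'$, the new halves agree at cut $i$. They form a schedule $\sigma'$.

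Let $y_s=\langle V,f_s\rangle$ and $y'_s=\langle V',f_s\rangle$, so that $y_s-y'_s=z_s\lambda_s\|f_s\|^2$. These numbers are within $O(\eta)$ of $\langle L_i,f_s\rangle$ and $\langle L'_i,f_s\rangle$, respectively. Put $\Psi_s=z_s(y_s+y'_s)$. Index $s$ contributes to the cost increase of the left half at most
$$\Gamma_s^-\lambda_s^-\big(2z_sy'_s+z_s^2\lambda_s^-\|f_s\|^2+O(R_{10}|z_s|)\big)
=\Gamma_s^-\lambda_s^-\big(\Psi_s-z_s^2\lambda_s^+\|f_s\|^2+O(R_{10}|z_s|)\big),$$
and to that of the right half at most
$$\Gamma_s^+\lambda_s^+\big(-2z_sy_s+z_s^2\lambda_s^+\|f_s\|^2+O(R_{10}|z_s|)\big)
=\Gamma_s^+\lambda_s^+\big(-\Psi_s-z_s^2\lambda_s^-\|f_s\|^2+O(R_{10}|z_s|)\big).$$
As $\lambda_s^\pm\ge R_{11}$, the negative quadratic terms strictly outweigh the error terms whenever $z_s\ne0$. Also $\Gamma_s^+>0$, and $\Phi(V)-\Phi(V')=\sum_s(\Gamma_s^+\lambda_s^+-\Gamma_s^-\lambda_s^-)\Psi_s$. Hence
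$$F(\sigma')<F(\sigma)+\big(K'+\Phi(V')\big)-\big(K+\Phi(V)\big)\le F(\sigma),$$
which contradicts the optimality of $\sigma$. \qed
\end{proof}

\subsection{Time complexity}

We first count the buckets whose vectors have a given coordinate sum. By (T2), there is an $h$, depending only on $i$, such that every $V_\ell$ lies within $R_{10}$ of $[b_{h+4},b_h]$. This interval contains at most five distinct breakpoints. So a machine that is not deep has $\widetilde O(pq)$ possible values $V_\ell$, and a deep machine has $\widetilde O(1)$ possible pairs $(r_\ell,\lfloor\kappa^2V_\ell/r_\ell\rfloor)$. There are thus $\widetilde O((pq)^{m-\nu})$ cells with $\nu$ deep machines.

On coordinates $2,\dots,\nu$, the vectors $\lambda_sf_s$ form a triangular matrix with diagonal entries $-s\lambda_s$. For $\nu\ge1$, a cell therefore has at most $\prod_{s<\nu}s\lambda_s=\widetilde O((pq)^{\nu-1})$ buckets with the given sum. For $\nu=0$, the sum determines the last coordinate. In total there are $\widetilde O((pq)^{m-1})$ buckets per sum. The same bound holds for the number of labels kept in a step for an isolated class.

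Each new label is handled in $\widetilde O(1)$ time. Histories are stored through back pointers. Breakpoints and blocks are located by binary search, and the bucket is found by reducing coordinates $\nu,\dots,2$ with the triangular basis. For (T3), each history stores whether it is fair. For all $\ell$ and $\ell'$, it also stores the maxima of $L_{t,\ell}-L_{t,\ell'}$ and of $L_{t,\ell}-\mu_t$ over those $t<i$ for which $[L_{t,\ell},L_{i-1,\ell}]$ has depth greater than $R_{10}$. These $O(m^2)$ numbers decide (T3), and they can be updated when $V$ is appended. By Lemma~\ref{lem:gw} applied to the first $i-1$ classes, $K+e_{(i)}\|L_{i-1}\|^2$ is an integer. So costs and scores are fractions with $\widetilde O(1)$ bits.

In a step for an individual job, the coordinate sum is the same for all labels, and each label has $m$ extensions. The same holds for the first step of a small class. All these steps together take $\widetilde O((pq)^{m-1}n)$ time.

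In the first step and the machine steps of a large class, the coordinate sum is congruent to $m\mu_i$ modulo $\pi_i\ge R_1$. By the second part of (T2), it takes $\widetilde O(\sqrt q)$ values, and only $\widetilde O(\sqrt q)$ extensions of each label need to be generated. These $m$ steps take $\widetilde O(q\,(pq)^{m-1})$ time. A large class has at least $q$ jobs, so their total time is again $\widetilde O((pq)^{m-1}n)$. This bound also covers the $\widetilde O(nq^2)$ time of Lemma~\ref{lem:kit}, since $q\le p$ and $m\ge2$.

The algorithm returns the load vectors of an optimal schedule. To find the assignment of class $i$, let $X=L_i-L_{i-1}$ and go through $J_i$ in the order of Lemma~\ref{lem:order}. Keep the $\widetilde O((pq)^{m-1})$ reachable load vectors that are within $R_3$ of $\theta X$ in every coordinate, and trace back from $X$. Since $pq=O(UQ)$, Theorem~\ref{thm:main} follows.

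\section{The Case of Many Jobs}

We prove Theorem~\ref{thm:additive} by reducing the number of jobs. By duality we assume $p\le w$, but $w$ may now exceed $p^2$. A \emph{type} is a pair of a processing time and a weight. The jobs can be grouped by type in $O(n+pw)$ time.

List the jobs by non-increasing efficiency so that each type is consecutive, and take the optimal schedule of Lemma~\ref{lem:bhks}. Consider a type with processing time $a$ and $n'$ jobs. The numbers of its jobs on any two machines differ by at most $8p^2/a$. So every machine has at least
$$z=\max\{0,\lfloor n'/m-8p^2/a\rfloor\}$$
of them. Remove $mz$ jobs of this type from the instance, and do the same for all types. No type disappears.

Adding or removing $z$ identical jobs on every machine changes no deviation, and hence does not change $g$. By the schedule above, the minimum of $g$ in the reduced instance is at most its minimum in the original one. Conversely, adding the removed jobs evenly to an optimal schedule of the reduced instance gives a schedule with the same $g$. That schedule is therefore optimal.

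The reduced instance has $O(w\sum_{a\le p}p^2/a)=\widetilde O(pwU)$ jobs. Applying Theorem~\ref{thm:main} to it proves Theorem~\ref{thm:additive}.

\section{Discussion}

When $p_{\max}$ and $w_{\max}$ have the same order $U$, we have lowered the exponent of $U$ for $Pm||\sum w_jC_j$ from $2(m-1)$ to $\frac53(m-1)$. The cube root comes from balancing two quantities. With windows of length about $q/p^2$, an exchange needs about $q$ jobs, while~\eqref{eq:g} locates the loads up to about $\sqrt{pw/q}$ jobs. It would be interesting to know whether the exponent can be brought down to $m-1$.

Our argument needs the bound on both processing times and weights, because it counts integer points in the plane. We do not know whether $U^{(2-\delta)m}\cdot n^{O(1)}$ time is possible, for some $\delta>0$ independent of $m$, when the larger of $p_{\max}$ and $w_{\max}$ is unrestricted.

\end{document}
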